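\documentclass[twocolumn,aps,prb]{revtex4}
\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle #1|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Rhat}{\hat{\mathcal{R}}}
\newcommand{\Vbar}{\overline{V}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

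\begin{document}

\title{Asymptotically smallest error bars for noisy quantum processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Given $N$ uses of an unknown quantum process, an experimenter can entangle them, chain them together, or correct errors between them. How small can the resulting confidence region be? I find the smallest expected volume over all experiments, to leading order in $N$ and with the exact constant. The result holds for finite-dimensional processes of full Kraus rank, and at any fixed Kraus rank where the products $K_i^\dagger K_j$ span the input operators. No experiment beats this limit on average over a continuous prior, even with indefinite causal order. A two-round experiment with likelihood ratio regions reaches it at every such process. The proof also identifies, for any process, the Fisher information matrices per use that are asymptotically attainable among processes of the same Kraus rank.}

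Blume-Kohout \cite{BK} proposed judging tomographic error bars by their expected volume at guaranteed confidence. For a \emph{given} experiment he identified the regions of smallest average volume, and argued heuristically that likelihood ratio (LR) regions are nearly minimax. His motivation was the testing of quantum gates, which he reduced to state tomography through the Choi state.

That reduction settles how to analyze data, but it does not say how small a gate's error bars can be. The experiment must be chosen too, and a gate can do much more than prepare Choi states. The ultimate limit is an optimum over all circuits, all measurements and all region estimators. It turns out to be given by a convex program that involves only \emph{one} use of the process.

Let $\cE$ be a process (channel) from $A$ to $B$, with dimensions $d_A\geq1$ and $d_B\geq2$. Let $K_1,\dots,K_r$ be linearly independent Kraus operators, and $S=\sum_iK_i\otimes\ket{i}$ the corresponding isometry from $A$ to $B\otimes E$. The processes of Kraus rank $r$ form a manifold of dimension
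$$k=2d_Ad_Br-r^2-d_A^2 .$$
Let $\cW$ be the complex vector space of maps $W:A\to B\otimes E$ with $S^\dagger W=0$. Each $W\in\cW$ defines a tangent vector to this manifold,
$$\delta_W(\rho)=\Tr_E\big(W\rho S^\dagger+S\rho W^\dagger\big).$$

\begin{definition}\label{def:F}
A real quadratic form $F\geq0$ on the tangent space at $\cE$ is \textbf{admissible} if there is a state $\sigma$ on $A$ such that
\begin{equation}\label{eq:adm}
F(\delta_W)+F(\delta_{iW})\leq4\,\Tr(\sigma W^\dagger W)
\end{equation}
for all $W\in\cW$. The process is \textbf{regular} if the $K_i^\dagger K_j$ span all operators on $A$. For regular $\cE$, $F_*$ is the admissible form of largest determinant.
\end{definition}

Lemma \ref{lem:dual} shows that $F_*$ exists and is unique. Every process of full Kraus rank $r=d_Ad_B$ is regular, and so is every state ($d_A=1$).

Fix $r$, and let $\cM$ be the set of regular processes of Kraus rank $r$, assumed nonempty. Measure volume with any finite measure on $\cM$ that has a continuous positive density. Fix a confidence $0<\alpha<1$, and let $q_\alpha$ be the $\alpha$-quantile of $\chi^2_k$. Let $v_*(\cE)$ be the volume of the tangent ellipsoid $\{F_*\leq q_\alpha\}$. In coordinates where the volume density is $\nu$,
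\begin{equation}
v_*=\frac{c_\alpha\,\nu}{\sqrt{\det F_*}},\qquad c_\alpha=\frac{(\pi q_\alpha)^{k/2}}{\Gamma(1+k/2)} .
\end{equation}
Finally, let $\Vbar_N(\cE)$ be the expected volume of the region reported after $N$ uses of $\cE$.

\begin{theorem}\label{thm:vol}
\textbf{(a)} Take any sequence of $N$-use experiments and region estimators with confidence $\alpha$ on $\cM$. For every prior $\mu$ on $\cM$ with a continuous density,
$$\liminf_{N\to\infty}N^{k/2}\int\Vbar_N\,d\mu\ \geq\ \int v_*\,d\mu .$$
\textbf{(b)} There is a sequence of experiments, each made of two parallel rounds, with region estimators such that
$$N^{k/2}\,\Vbar_N(\cE)\leq v_*(\cE)+o(1)$$
uniformly on compact subsets of $\cM$. At every $N$ they have confidence $\alpha$ for all processes of Kraus rank at most $r$. They do not depend on the volume measure.
\end{theorem}

The regions in (b) are LR regions inside a neighborhood selected by the first round, with a threshold that tends to $q_\alpha$. The average in (a) excludes estimators tuned to a single favorite process \cite{BK}. Together, the two parts solve the asymptotic minimax problem: on any nonempty open set with compact closure in $\cM$, the best worst-case expected volume is $N^{-k/2}(\sup v_*+o(1))$.

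Admissible forms also have a direct meaning, which does not require regularity.

\begin{theorem}\label{thm:fisher}
Let $\cE$ be any process, and consider Fisher information at $\cE$ on the manifold of processes with the same Kraus rank.

\textbf{(a)} If an $N$-use experiment has Fisher information $I$, then $I/N$ is admissible.

\textbf{(b)} If $F$ is admissible and $\epsilon>0$, then for all large $m$ some parallel $m$-use experiment with finitely many outcomes has $I\geq(1-\epsilon)mF$.
\end{theorem}

Theorem \ref{thm:vol}(a) does not follow from Theorem \ref{thm:fisher}(a). A non-Gaussian error distribution can have smaller confidence regions than a Gaussian with the same Fisher information; it can even have bounded support. The proof must control the \emph{shape} of every possible likelihood function.

After fixing the setting, I take up four questions. Why can no experiment do better? Which experiment reaches the limit? Which regions should be reported? And what is the limit for a slightly noisy gate? The last section discusses earlier work and what remains open.

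\section{Experiments and confidence regions}

Let $R$ be a copy of $A$, and write $\kket{X}=\sum_aX\ket{a}\otimes\ket{a}_R$. The Choi matrix of $\cE$ is $J=\Tr_E\kket{S}\bbra{S}$, and it satisfies $\Tr_BJ=\Id$.

\begin{definition}
An \textbf{$N$-use experiment} is a family of operators $T_D\geq0$, indexed by the possible data $D$, such that the likelihoods
$$\cL_D(\cE)=\Tr\big(T_D\,J^{\otimes N}\big)$$
sum to $1$ for every process.
\end{definition}

This covers every circuit with $N$ black-box calls, including quantum memory and feedback \cite{Combs}, and also strategies with indefinite causal order \cite{Bavaresco}. An experiment is \emph{parallel} if it applies all the uses at once to some input state and then measures. For continuous data, take $T_D$ to be a density and read sums as integrals. Any randomness used by the analyst is included in $D$.

A region estimator $\Rhat$ has confidence $\alpha$ on a set of processes if $Pr(\cE\in\Rhat(D)|\cE)\geq\alpha$ throughout that set. All estimators are assumed jointly measurable. The Fisher information along a tangent vector $\delta$ is $I(\delta)=\sum(\partial_\delta\cL_D)^2/\cL_D$, summed over $D$ with $\cL_D>0$.

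The Choi matrices of rank $r$ form an embedded manifold. It is the quotient, by the unitaries on $E$, of the isometries with independent Kraus operators. Every tangent vector to the isometries has the form $W+iSh$, with $W\in\cW$ and $h$ Hermitian. If $\cE$ is regular, then $h=S^\dagger XS$ for some Hermitian $X$ on $E$. The vector $iXS$ does not change the process, and $iSh-iXS\in\cW$. So \emph{at a regular process, every tangent vector is some $\delta_W$}.

We will need a dual description of $F_*$. Call a finite list $W_j\in\cW$ a \emph{frame} if $\sum_jW_j^\dagger W_j=\Id$. In any coordinates, a frame defines a $k\times k$ matrix
\begin{equation}
G=\sum_j\big(\delta_{W_j}\delta_{W_j}^T+\delta_{iW_j}\delta_{iW_j}^T\big).
\end{equation}

\begin{lemma}\label{lem:dual}
On $\cM$, the form $F_*$ exists and is unique, positive definite and continuous. At each point, some frame has $G=\frac4kF_*^{-1}$.
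\end{lemma}

\begin{proof}
Let $\Pi=\Id-SS^\dagger$. The matrix $G$ is a linear function of $\Lambda=\sum_j\kket{W_j}\bbra{W_j}$. This $\Lambda$ ranges over the positive semidefinite operators on $(\mathrm{ran}\,\Pi)\otimes R$ whose marginal on $R$ is $\Id$. That set is compact and convex, and it contains a positive definite element. For that element $G>0$, because the $\delta_W$ fill the tangent space.

Let $G_*$ maximize $\det G$, and put $F=\frac4kG_*^{-1}$. Differentiating $\log\det$ at $G_*$ shows that the maximum of $\Tr(FG)$ over frames is $4$. This maximum is a strictly feasible semidefinite program in $\Lambda$. Its dual minimizes $4\,\Tr\sigma$ over Hermitian $\sigma$ obeying Eq.~\ref{eq:adm}. By strong duality, some such $\sigma$ has trace $1$. Every rank-one projector is a $W^\dagger W$, so Eq.~\ref{eq:adm} forces $\sigma\geq0$. Thus $F$ is admissible.

For any admissible $F'$, summing Eq.~\ref{eq:adm} over the optimal frame gives $\Tr(F'G_*)\leq4$. The arithmetic-geometric mean inequality then gives $\det F'\leq\det F$, with equality only if $F'=F$. So $F_*=F$, and $G_*$ is unique too.

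Nearby processes have isometries $US$, with $U$ a smoothly varying unitary on $B\otimes E$, and their frames are the lists $UW_j$. We are therefore maximizing a jointly continuous function over a fixed compact set. Since the optimal $G_*$ is unique, it is continuous.
\end{proof}

\section{Optimality}

A small region can be reported only when the likelihood is sharply peaked. I first show that no outcome of any experiment has a log likelihood that curves downward too fast. An isoperimetric argument then turns this into a bound on volume.

For $W\in\cW$ and complex $z$, the map
\begin{equation}\label{eq:curve}
S_z=(S+zW)\big(\Id+|z|^2W^\dagger W\big)^{-1/2}
\end{equation}
is an isometry. For a function $h$ of the process, let $\Delta_Wh$ be $\partial_z\partial_{\bar z}h$ along this family at $z=0$.

\begin{lemma}\label{lem:curv}
For every $N$-use experiment, every outcome $D$ with $\cL_D(\cE)>0$, and every frame at $\cE$,
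$$\sum_j\Delta_{W_j}\log\cL_D\ \geq\ -N .$$
\end{lemma}

\begin{proof}
We have $\cL_D=\|f_D(S)\|^2$, where $f_D(S)=T_D^{1/2}\kket{S}^{\otimes N}$ is a vector of holomorphic polynomials, homogeneous of degree $N$. Write $f_D'[X]$ for its derivative at $S$ in the direction $X$. Since
$$S_z=S+zW-\tfrac12|z|^2SW^\dagger W+O(|z|^3),$$
at $z=0$ we get
\begin{align}
\partial_z\cL_D&=\braket{f_D}{f_D'[W]},\label{eq:d1}\\
\Delta_W\cL_D&=\|f_D'[W]\|^2-\re\braket{f_D}{f_D'[SW^\dagger W]}.\label{eq:d2}
\end{align}
By Cauchy--Schwarz, $|\partial_z\cL_D|^2/\cL_D\leq\|f_D'[W]\|^2$. Hence
$$\cL_D\,\Delta_W\log\cL_D\geq-\re\braket{f_D}{f_D'[SW^\dagger W]}.$$
Sum over the frame, and use Euler's identity $f_D'[S]=Nf_D$.
\end{proof}

Nothing here refers to the order of the uses, which is why adaptivity and causal order never enter. Summing the same formulas over $D$ gives the Fisher information bound.

\begin{proof}[Proof of Theorem \ref{thm:fisher}(a)]
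If $\cW=0$ there is nothing to prove. Otherwise define a Hermitian $\sigma$ by
$$N\,\Tr(\sigma h)=\sum_D\re\braket{f_D}{f_D'[Sh]}$$
for Hermitian $h$. Euler's identity gives $\Tr\sigma=1$. Since $\sum_D\cL_D$ is constant, Eq.~\ref{eq:d2} gives
$$\sum_D\|f_D'[W]\|^2=N\,\Tr(\sigma W^\dagger W),$$
and in particular $\sigma\geq0$. By Eq.~\ref{eq:d1} and Cauchy--Schwarz,
$$I(\delta_W)+I(\delta_{iW})=4\sum_D\frac{|\partial_z\cL_D|^2}{\cL_D}\leq4N\,\Tr(\sigma W^\dagger W).$$
\end{proof}

The next lemma says that a function with $\Delta\log u\geq-k\kappa$ is no more concentrated than a Gaussian of variance $1/\kappa$. It is a localized form of the level-set argument of Nicola and Tilli \cite{NicolaTilli} and Kulikov \cite{Kulikov}; see also Ref.~\cite{Frank}.

Write $|X|$ for Lebesgue measure on $\reals^k$. Let $\gamma(v)$ be the standard Gaussian probability of the centered ball of volume $v$. It is increasing and concave, and $\gamma(c_\alpha)=\alpha$.

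\begin{lemma}\label{lem:conc}
Let $\cU\subset\reals^k$ be an open ball of radius at most $1$. Let $u\geq0$ be smooth on its closure, with $u\leq\tau$ on its boundary for some $\tau>0$. Put $h=\log u$. Suppose that $\kappa\geq1$ and
\begin{equation}\label{eq:flux}
\int_{\{h=t\}}|\nabla h|\ \leq\ k\kappa\,|\{h>t\}|
\end{equation}
for every regular value $t>\log\tau$. Then for all measurable $X\subset\cU$,
$$\int_Xu\ \leq\ \gamma\big(\kappa^{k/2}|X|\big)\int_\cU u+C_k\tau,$$
where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Let $t_0=\log\tau$, and let $\omega$ be the volume of the unit ball. Write $m(t)=|\{h>t\}|=\omega R(t)^k$. By Sard's theorem, almost every $t\in(t_0,\max h)$ is regular. The isoperimetric inequality, Cauchy--Schwarz and the coarea formula give, for almost every such $t$,
$$(k\omega R^{k-1})^2\leq\int_{\{h=t\}}\!|\nabla h|\int_{\{h=t\}}\!\frac1{|\nabla h|}\leq-k\kappa\,m\,m' .$$
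This says $(R^2/2)'\leq-1/\kappa$. Since $R$ is nonincreasing, it follows that
\begin{equation}\label{eq:mono}
t+\kappa R(t)^2/2\quad\text{is nonincreasing}
\end{equation}
on $(t_0,\max h)$.

We may assume $|X|=\omega R_X^k>0$. Let $t_1=\inf\{t>t_0:m(t)\leq|X|\}$. Compare $u$ with the Gaussian
$$g(y)=\exp\big[t_1+\kappa(R_X^2-|y|^2)/2\big],$$
whose level sets $\{\log g>t\}$ have volumes $m_g(t)$. By Eq.~\ref{eq:mono}, $m\leq m_g$ on $(t_1,\infty)$ and $m\geq m_g$ on $(t_0,t_1)$. Put
$$a=e^{t_1}|X|+\int_{t_1}^\infty e^tm(t)\,dt,$$
and define $a_g$ in the same way from $m_g$. With $\gamma_0=\gamma(\kappa^{k/2}|X|)$,
$$\int_Xu\leq a\leq a_g=\gamma_0\int g .$$
Also $\int u-a=\int_{-\infty}^{t_1}e^t(m-|X|)\,dt$, and likewise for $g$. So
$$\int u-a\ \geq\ \int g-a_g-\int_{-\infty}^{t_0}e^tm_g(t)\,dt .$$
The level set of $g$ at $t_0$ has radius at most $1$. Hence $m_g(t)\leq\omega(1+2t_0-2t)^{k/2}$ for $t<t_0$, and the last integral is at most $C_k\tau$. Therefore
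$$\int u+C_k\tau\ \geq\ a+a_g(1/\gamma_0-1)\ \geq\ a/\gamma_0 .$$
\end{proof}

To control the error term we use a version, for processes, of the counting bound behind Lemma 1 of Ref.~\cite{BK}.

\begin{lemma}\label{lem:count}
$\sum_D\max_\cE\cL_D(\cE)\leq(N+1)^{d_A^2d_B^2}$.
\end{lemma}

\begin{proof}
The likelihoods are polynomials of degree $N$ in $J$. They span a space of functions on processes of dimension $n\leq(N+1)^{d_A^2d_B^2}$. Take a basis $\varphi_i$, and choose $\cE_1,\dots,\cE_n$ to maximize $|\det\varphi_i(\cE_j)|$. By Cramer's rule, evaluation at any $\cE$ is a combination of the evaluations at the $\cE_j$, with coefficients in $[-1,1]$. So $\max\cL_D\leq\sum_j\cL_D(\cE_j)$. Sum over $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vol}(a)]
Fix a point of $\cM$ and a small $\epsilon>0$. Choose coordinates $\theta$ centered there, with $F_*(0)=\Id$.

\emph{Step 1: a differential inequality.} Take the frame of Lemma \ref{lem:dual} at $\theta=0$, and carry it to nearby points with smooth unitaries $U(\theta)$. By the chain rule,
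$$\cA:=k\sum_j\Delta_{W_j}=\sum_{i,l}a_{il}(\theta)\partial_i\partial_l+\sum_ib_i(\theta)\partial_i .$$
The coefficients are smooth and do not depend on the experiment. Moreover $a=\frac k4G$, so $a(0)=\Id$. Lemma \ref{lem:curv} says that $\cA\log\cL_D\geq-kN$ wherever $\cL_D>0$.

Let $\cA^*$ be the formal adjoint, and let $\varrho=1-M|\theta|^2$. At the origin, $\cA^*\varrho=\cA^*1-2kM$, which is negative for large $M$. So on the closure of a small ball $\cU$ around the origin,
$$\cA^*\varrho\leq0,\qquad0<\varrho\leq1,\qquad\varrho\,a\geq(1-\epsilon)\Id .$$
Shrink $\cU$ so that $\nu$ and $v_*$ vary on it by a factor of at most $1+\epsilon$.

\emph{Step 2: concentration.} Let $\cO\subset\cU$ be open, and let $\cK\subset\cO$ be compact with $|\cK|>0$. Choose a smooth $\chi\geq0$ that is $0$ on $\cK$ and $1$ outside $\cO$. Put
$$u_D=e^{-\sqrt N\chi}\cL_D,\qquad\tau_D=e^{-\sqrt N}\max_\cE\cL_D ,$$
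ignoring outcomes that never occur. Then $h=\log u_D$ satisfies $\cA h\geq-kN-C\sqrt N$, with $C$ independent of $D$ and $N$.

For a regular value $t>\log\tau_D$, the set $\Omega=\{h>t\}$ has a smooth boundary inside $\cU$, with unit normal $\hat n$. Since $h-t$ vanishes there, Green's identity gives
\begin{align*}
\int_{\partial\Omega}\varrho\,(\hat n^Ta\hat n)|\nabla h|&=\int_\Omega\big[(h-t)\cA^*\varrho-\varrho\,\cA h\big]\\
&\leq(kN+C\sqrt N)\,|\Omega| .
\end{align*}
So for large $N$, Eq.~\ref{eq:flux} holds for every $D$, with $\kappa=N/(1-2\epsilon)$.

\emph{Step 3: coverage.} Let $X_D=\Rhat(D)\cap\cU$, $w_D=\int_\cU u_D$, and $w=\sum_Dw_D\geq|\cK|$. The confidence condition and Lemmas \ref{lem:conc} and \ref{lem:count} give
$$\alpha w\leq\sum_D\int_{X_D}u_D\leq\sum_Dw_D\,\gamma\big(\kappa^{k/2}|X_D|\big)+o(1).$$
Since $\gamma$ is concave, Jensen's inequality gives
$$\kappa^{k/2}\sum_Dw_D|X_D|\geq(c_\alpha-o(1))\,|\cK| .$$
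The sum on the left is at most $\int_\cO\Ex_\theta|X_D|\,d\theta+e^{-\sqrt N}|\cU|^2$. Letting $\cK$ exhaust $\cO$, we obtain
$$\liminf_NN^{k/2}\int_\cO\Vbar_N\,d\theta\geq(1-C_k'\epsilon)\int_\cO v_*\,d\theta,$$
where $C_k'$ depends only on $k$.

A continuous nonnegative weight supported in $\cU$ is an integral of indicators of open sets. By Fatou's lemma, the same bound holds with that weight. A partition of unity extends it to $\mu$, because the $\liminf$ of a sum of nonnegative terms is at least the sum of their $\liminf$s. Now let $\epsilon\to0$.
\end{proof}

\section{The experiment}

An observable measured on the output fluctuates for two reasons: the input fluctuates, and the process adds noise. The first contribution can be removed. We couple a set of pointers to the inputs with one sign and to the outputs with the other, so that they record only the \emph{change}.

\begin{proof}[Proof of Theorem \ref{thm:fisher}(b)]
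Mix $\sigma$ with a little of $\Id/d_A$, shrink $F$ in proportion, and add a small positive definite form. This preserves Eq.~\ref{eq:adm}, so we may assume $\sigma>0$ and $F>0$.

\emph{Step 1: observables.} Choose Hermitian $M_1,\dots,M_k$ such that $\theta_j=\Tr[M_j(J'-J)]$ are coordinates for Choi matrices $J'$ of rank $r$ near $J$. Let $S_\theta$ be smooth isometries for these processes, with $S_0=S$. Let $\phi=\kket{\sqrt\sigma}$ and $s=\sqrt{\sigma}^{\,T}$, acting on $R$. Define
$$O_j=s^{-1}M_js^{-1},\quad o_j=S^\dagger O_jS,\quad\xi_j=\Pi O_jS\phi ,$$
with $\Pi=\Id-SS^\dagger$ as before. Here $O_j$ acts on $B\otimes R$ and $o_j$ acts on $A\otimes R$. By construction,
\begin{equation}\label{eq:theta}
\bra{S_\theta\phi}O_j\ket{S_\theta\phi}-\bra\phi o_j\ket\phi=\theta_j .
\end{equation}
So $\delta_W$ has components $2\,\re\braket{\xi_j}{W\phi}$. The vectors $W\phi$ fill $(\mathrm{ran}\,\Pi)\otimes R$, and $\|W\phi\|^2=\Tr(\sigma W^\dagger W)$. Thus Eq.~\ref{eq:adm} says
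$$\sum_{j,l}F_{jl}\ket{\xi_j}\bra{\xi_l}\leq\Id .$$
Equivalently, the Gram matrix $Z_{jl}=\braket{\xi_j}{\xi_l}$ satisfies $Z\leq F^{-1}$.

Take an ancilla with a unit vector $\ket0$, and vectors $\eta_j\perp\ket0$ whose Gram matrix is $F^{-1}-Z$. Put $C_j=\ket{\eta_j}\bra0+\ket0\bra{\eta_j}$.

\emph{Step 2: the circuit.} Use $k$ pointers, with positions $Q_j$ and momenta $P_j$. Their initial wavefunction $g(P)$ is a real centered Gaussian, with position covariance $\zeta\Id$.
\begin{enumerate}
\item Prepare $m$ copies of $\phi\otimes\ket0$.
\item Apply $\exp(iP\cdot o/\sqrt m)$ to each copy.
\item Send all $m$ systems $A$ through the process.
\item Apply $\exp(-iP\cdot(O+C)/\sqrt m)$ to each copy.
\item Measure $Q_1,\dots,Q_k$.
\end{enumerate}
Including the environments, the state before the measurement is $g(P)\,\psi_\theta(P/\sqrt m)^{\otimes m}$, where
$$\psi_\theta(x)=e^{-ix\cdot O}S_\theta\,e^{ix\cdot o}\phi\otimes e^{-ix\cdot C}\ket0 .$$

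\emph{Step 3: moments.} Let $\partial_j=\partial/\partial x_j$, and let $\beta_j=\braket{\psi_\theta}{i\partial_j\psi_\theta}$, which is real. Since $Q_j=i\partial/\partial P_j$,
\begin{align*}
\langle Q_j\rangle&=\sqrt m\;\Ex\beta_j,\\
\langle Q_jQ_l\rangle&=\zeta\delta_{jl}+\Ex\big[\re\braket{\partial_j\psi}{\partial_l\psi}+(m-1)\beta_j\beta_l\big].
\end{align*}
Here $x=P/\sqrt m$, and $\Ex$ averages $P$ with density $g^2$. By Duhamel's formula, each derivative of $\psi$ is bounded uniformly in $x$.

At $\theta=0$ and $x=0$ we have
$$i\partial_j\psi=\xi_j\otimes\ket0+S\phi\otimes\eta_j .$$
So $\beta_j=0$, and $\braket{\partial_j\psi}{\partial_l\psi}=(F^{-1})_{jl}$ is real. At the same point,
$$2\braket{\psi}{\partial_j\partial_l\psi}=\langle\{o_j,o_l\}\rangle_\phi-\langle\{O_j,O_l\}\rangle_{S\phi}-\langle\{C_j,C_l\}\rangle_0$$
is real too. Hence $\partial_l\beta_j=i\braket{\partial_l\psi}{\partial_j\psi}+i\braket{\psi}{\partial_l\partial_j\psi}$ is both real and purely imaginary, and it vanishes. It follows that $\beta=O(|x|^2)$ at $\theta=0$, so $m\,\Ex|\beta|^2=O(1/m)$.

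By Eq.~\ref{eq:theta}, $\beta_j=\theta_j$ at $x=0$. Therefore, at $\theta=0$ and as $m\to\infty$,
$$\mathrm{Cov}(Q)\to F^{-1}+\zeta\Id,\qquad\frac1{\sqrt m}\frac{\partial\langle Q_j\rangle}{\partial\theta_l}\to\delta_{jl} .$$

The second moment of $Q$ is finite for every process, including one with $J>0$. So $\int|Q|^2T_Q\,dQ$ is a finite matrix. Rounding $Q$ to a large, fine, finite grid therefore changes both displayed quantities as little as we like. For small $\zeta$ and large $m$, the Cram\'er--Rao inequality gives $I\geq(1-\epsilon)mF$.
\end{proof}

\section{The regions and their threshold}

This experiment is tuned to one process, so a short first round is used to locate the process roughly. The second round repeats a block of fixed size. From then on, the statistics are classical.

\begin{proof}[Proof of Theorem \ref{thm:vol}(b)]
Call $\sqrt{\det F_*}\,d\theta$ the \emph{natural volume}. Fix a compact $\cK\subset\cM$ and a small $\epsilon>0$. Distances between processes are Hilbert--Schmidt distances between Choi matrices.

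\emph{Step 1: one patch.} At a point of $\cK$, Theorem \ref{thm:fisher}(b) gives an $m$-use block with $I\geq(1-\epsilon)mF_*$. Outcomes of probability zero at that point also have zero derivative there. We can merge them with another outcome without changing $I$.

Choose coordinates centered at the point, with $I(0)=\Id$. Let $\cP$ be a closed coordinate ball in $\cM$, of diameter at most $\epsilon$, on which every outcome $y$ has positive probability. Make it so small that for all $\theta,\theta'\in\cP$,
\begin{gather*}
I(\theta)\leq(1+\epsilon)\Id,\qquad(1-2\epsilon)\,mF_*(\theta)\leq\Id,\\
-\Ex_\theta\nabla^2\log\cL_y(\theta')\geq(1-\epsilon)\Id .
\end{gather*}
Repeat the block $n$ times. Let $\ell$ be the log likelihood, $\hat\theta$ a maximizer on $\cP$, and $\lambda(\theta)=2\ell(\hat\theta)-2\ell(\theta)$. Report the LR region
\begin{equation}
\Rhat=\Big\{\theta\in\cP:\ \lambda(\theta)<\frac{1+2\epsilon}{1-2\epsilon}\,q_\alpha\Big\}.
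\end{equation}

Suppose the true process is in $\cP$. By Hoeffding's inequality for the outcome frequencies, $-\nabla^2\ell\geq(1-2\epsilon)n\Id$ throughout $\cP$, except with probability exponentially small in $n$. This concavity implies
$$(1-2\epsilon)n|\theta-\hat\theta|^2\leq\lambda(\theta)\leq\frac{|\nabla\ell(\theta)|^2}{(1-2\epsilon)n}.$$
The left inequality bounds the natural volume of $\Rhat$ by $(1+O(\epsilon))\,c_\alpha(nm)^{-k/2}$.

At the true $\theta$, the score $\nabla\ell$ is a sum of $n$ independent, uniformly bounded, centered vectors with covariance at most $(1+\epsilon)\Id$. By the right inequality and the central limit theorem, the coverage probability is at least
$$Pr\Big(\chi^2_k<\frac{1+2\epsilon}{1+\epsilon}\,q_\alpha\Big)-o(1),$$
uniformly on $\cP$. The first term is strictly larger than $\alpha$.

\emph{Step 2: choosing the patch.} Cover $\cK$ by the interiors of finitely many patches. The set $\cM$ is open among the processes of Kraus rank at most $r$. So there is a $\delta>0$ such that, for each point of $\cK$, all such processes within $2\delta$ of it lie in one patch.

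Spend $\lceil\sqrt N\rceil$ uses on ordinary linear-inversion tomography. For every process, the estimate is within $\delta$ of the truth except with probability $Ce^{-c\sqrt N}$. If the estimate is within $\delta$ of a point of $\cK$, spend the remaining uses on that point's patch. Otherwise report all processes.

For large $N$, this procedure has confidence $\alpha$ for every process of Kraus rank at most $r$. Now suppose $\cE\in\cK$. Then with probability at least $1-N^{-k}$, the region lies within $\epsilon$ of $\cE$ and has natural volume at most $(1+O(\epsilon))c_\alpha N^{-k/2}$.

\emph{Step 3: one sequence.} Let $\cK$ exhaust $\cM$ and let $\epsilon\to0$, slowly enough in $N$ that these conclusions keep holding. For the finitely many $N$ before they first hold, report all processes. The given volume measure has the continuous density $v_*/c_\alpha$ with respect to natural volume, and its total mass is finite. So
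$$\Vbar_N\leq(v_*+o(1))N^{-k/2}+O(N^{-k})$$
uniformly on compact sets.
\end{proof}

\section{Noisy gates}

At full Kraus rank, the environment can be eliminated from Definition \ref{def:F}. Put $H=\Tr_E\kket W\bbra S=H_1+iH_2$, with $H_1,H_2$ Hermitian. It ranges over all complex matrices with $\Tr_BH=0$. As Choi matrices, $\delta_W=2H_1$ and $\delta_{iW}=-2H_2$. Also $\Tr_E\kket W\bbra W=HJ^{-1}H^\dagger$. So Eq.~\ref{eq:adm} becomes
\begin{equation}\label{eq:rld}
F(H_1)+F(H_2)\leq\Tr\big[(\Id\otimes\sigma^T)HJ^{-1}H^\dagger\big].
\end{equation}
In a real basis this reads $F\leq X+iY$, with $X$ symmetric and $Y$ antisymmetric. For fixed $\sigma>0$, the largest determinant is
\begin{equation}\label{eq:det}
\det X\cdot\det\big(\Id-|X^{-1/2}YX^{-1/2}|\big).
\end{equation}
To see this, reduce to $X=\Id$ with $Y$ in $2\times2$ blocks. On a block with entries $\pm y$, the constraint bounds the trace of $F$ by $2(1-|y|)$. Hadamard's inequality then gives the upper bound, and $F=\Id-|Y|$ attains it.

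Now take a $d$-dimensional identity gate with depolarizing noise, $\cE_p(\rho)=(1-p)\rho+p\Id/d$, where $0<p\leq\frac12$. Here $k=d^4-d^2$. Measure lengths and volumes by the Hilbert--Schmidt metric on Choi states $J/d$.

Averaging over the unitary symmetry shows that $\sigma=\Id/d$ is optimal. Let $\Phi$ be the maximally entangled projector, and put $b=(1-p)/(1-p+p/d^2)$. With $h=H/d$, the right side of Eq.~\ref{eq:rld} is
$$\frac{d^2}p\Big[\Tr\,hh^\dagger-b\sum_{a=0}^{d^2-1}|\Tr(h\Phi B_a)|^2\Big].$$
The $B_a$ are Hermitian operators on $B$, with $B_0=\Id$ and $\Tr B_aB_{a'}=d\,\delta_{aa'}$.

Project $\Phi$, $\frac12\{\Phi,B_a\}$ and $\frac1{2i}[\Phi,B_a]$ (for $a\geq1$) onto the space $\Tr_Bh=0$. The results are mutually orthogonal, with squared norms $1-d^{-2}$, $e=\frac12-d^{-2}$ and $\frac12$. So Eq.~\ref{eq:det} gives
\begin{multline}\label{eq:depol}
\det F_*=\Big(\frac{d^2}p\Big)^k\Big(1-b+\frac b{d^2}\Big)\\
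\times\Big[\sqrt{(1-be)(1-b/2)}-b\sqrt{e/2}\Big]^{2(d^2-1)} .
\end{multline}
The last two factors stay bounded away from zero as $p\to0$, and $F_*\leq(d^2/p)\Id$. So at fixed $d$, \emph{every} axis of the optimal ellipsoid has length of order $\sqrt{p/N}$, including the $d^2-1$ axes that describe coherent errors. Choi states cannot match this.

\begin{corollary}
Suppose every use prepares a copy of $J/d$, and the copies are measured jointly in any way. Let the prior density be the square of a smooth function, supported close enough to $\cE_p$. Then every region estimator with confidence $\alpha$ has
$$\liminf_NN^{k/2}\int\Vbar_N\,d\mu\geq c\,p^{-(d^2-1)/2}\,v_*(\cE_p),$$
where $c>0$ depends only on $d$ and $\alpha$.
\end{corollary}

\begin{proof}
We have $I\leq NF_Q$, where $F_Q$ is the quantum Fisher information of the Choi state \cite{BraunsteinCaves}. At $\cE_p$, $F_Q\leq d^2/p$ on all unit vectors. On the $d^2-1$ orthonormal directions generated by the unitaries $e^{itB_a}$, $F_Q\leq8$, because $F_Q$ is at most four times the variance of the generator. By Hadamard's inequality and Eq.~\ref{eq:depol}, $\det F_Q\leq C_d\,p^{d^2-1}\det F_*$.

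Choose linear coordinates with $F_Q=\Id$ at $\cE_p$, so that $F_Q\leq2\Id$ on the support of the prior. Let $u_D$ be the prior density times $\cL_D$, and let $w_D=\int u_D$. Then $\sum_D\int|\nabla u_D|^2/u_D\leq2kN+O(1)$. The $L^1$ Sobolev inequality gives $\int_Xu\leq C|X|^{1/k}\int|\nabla u|$ for every set $X$. With Cauchy--Schwarz and Jensen,
\begin{align*}
\alpha&\leq C\sum_D|\Rhat(D)|^{1/k}\int|\nabla u_D|\\
&\leq C\Big(\sum_Dw_D|\Rhat(D)|\Big)^{1/k}\big(2kN+O(1)\big)^{1/2}.
\end{align*}
Hilbert--Schmidt volume is $|\cdot|/\sqrt{\det F_Q}$, which gives the claim.
\end{proof}

\section{Discussion}

For regular processes, and to leading order in $N$:
\begin{enumerate}
\item The smallest confidence volume is fixed by a determinant maximization for a single use.
\item Sequential circuits, error correction and indefinite causal order give no advantage over two parallel rounds.
\item LR regions are optimal for every continuous volume measure, provided the experiment is the right one.
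\end{enumerate}
The third point makes precise the optimality that Ref.~\cite{BK} anticipated, and extends it to the choice of experiment. The corollary shows that this choice matters more as the gate gets better.

Valid confidence regions have been constructed for states \cite{BK,CR,Polytopes} and for processes \cite{Thinh,Kiktenko}, in each case for a given experiment. Optimization over experiments has mostly concerned scaling laws. Chen \emph{et al.} \cite{Chen} determine the query complexity of channel tomography up to constants in a wide range of regimes, and locate the transition from Heisenberg to standard scaling. Meyer \emph{et al.} \cite{Meyer} optimize fixed-width intervals for one parameter at finite $N$. I know of no earlier result that gives the exact volume constant over all experiments. For generic states, the constant agrees with what local asymptotic normality \cite{KahnGuta} and the generalized Wehrl inequality \cite{LiebSolovej} lead one to expect. Lemma \ref{lem:curv} avoids any such limit theorem.

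The closest work to Theorem \ref{thm:fisher} is in metrology. For a single parameter, bounds based on Kraus derivatives with $S^\dagger W=0$ go back to Refs.~\cite{FujiwaraImai,DDM}. Zhou and Jiang \cite{ZhouJiang} attained them using error correction and spin squeezing, and Kurdzia{\l}ek \emph{et al.} \cite{Kurdzialek} showed that adaptivity and causal superpositions do not help asymptotically. For several parameters, Albarelli and Demkowicz-Dobrza\'nski \cite{Albarelli} bounded the quantum Fisher information, which captures incompatibility of probes but not of measurements. The right side of Eq.~\ref{eq:rld} is the right logarithmic derivative information, used as a bound by Hayashi \cite{Hayashi} and by Katariya and Wilde \cite{KatariyaWilde}.

Theorem \ref{thm:fisher} shows that the matrix inequality in Eq.~\ref{eq:rld} is the \emph{only} asymptotic constraint at full rank. More generally, for any smooth family of constant Kraus rank, the limiting Fisher matrices per use are described by restricting admissible forms. This accounts for both kinds of incompatibility.

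Several ingredients are borrowed. Lemma \ref{lem:dual} is a form of the Kiefer--Wolfowitz equivalence theorem \cite{KW}. Joint measurement with pointers is due to Arthurs and Kelly \cite{AK}, and the ancilla that makes a Gram matrix real is familiar from Holevo's and Matsumoto's work \cite{Holevo,Matsumoto}. The form $\Tr(\sigma W^\dagger W)$ also governs the estimation of quantum Markov chains \cite{GutaKiukas}.

The results have limits. They are asymptotic at fixed dimension, and I give no rate of convergence or bound on the block size. In the depolarizing example, $N\to\infty$ is taken before $p\to0$. The experiment assumes ideal control of its ancillas. Theorem \ref{thm:vol} concerns complete tomography at a given Kraus rank, and does not determine the best volume for smaller parametric families. It also excludes nonregular processes, such as exactly unitary gates, where some parameters can be learned at the Heisenberg rate. Finding the sharp volume constant there, and through the crossover at $Np\approx1$, is a natural next problem.

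\end{document}
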